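\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vol}{vol}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE\bf The Byzantine Threshold of Fractional ARC-P in
Undirected Networks of Large Minimum Degree Is 4/9}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a fraction $f$ of Byzantine neighbors the Adversarial
Robust Consensus Protocol (ARC-P) can tolerate when the network may be
designed freely, but every link is bidirectional. The network is
time-invariant, and the protocol is run with parameter $f$. Complete graphs
reach the classical value $1/3$. We show that for networks of large minimum
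degree the exact threshold is $4/9$. For each $f<4/9$ there are undirected
networks of arbitrarily large minimum degree in which consensus is achieved
against every $f$-fraction local set of Byzantine adversaries. For
$4/9<f<1/2$, every undirected network of sufficiently large minimum degree
fails. The networks we construct have very unequal degrees, and this is
unavoidable for any fixed $f>1/3$.
\end{abstract}

\section{INTRODUCTION}

Agents that coordinate over a network must often agree on a value although
some of them have been compromised. An inexpensive defense is for each agent
to ignore the most extreme values it hears and to move toward the rest. In a
complete network, this tolerates Byzantine agents as long as they make up
less than one third of the population \cite{Dolev}.

For incomplete networks, the literature provides conditions under which a
given graph supports such a rule. These include network robustness
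\cite{ZS,JSAC}, the tight partition condition of Vaidya, Tseng and Liang
\cite{VTL}, and its extension to general families of fault sets \cite{TV}.
More recent work bounds the breakdown of related gossip rules in terms of
the spectrum of the honest subgraph \cite{GDH}. Our starting point is the
paper of LeBlanc, Zhang, Sundaram and Koutsoukos \cite{LZSK}. To accommodate
nodes of different degrees, they allow a fraction $f<1/2$ of each normal
node's neighbors to be adversaries. They prove that the continuous-time
protocol ARC-P with parameter $f$ succeeds in every $p$-fraction robust
network with $p>2f$.

These results do not say for which $f$ a suitable network exists. We study
this question for undirected networks, which model two-way links. A theorem
of Stiebitz \cite{Stiebitz} implies that the sufficient condition of
\cite{LZSK} reaches only $f=1/4+o(1)$ in undirected networks of large
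minimum degree (see Section~IV). Complete graphs reach $1/3$, and we know of
no earlier undirected family with growing minimum degree that does better.
For large-degree regular graphs, $1/3$ is indeed the limit
(Remark~\ref{R:regular}). The question is therefore whether unequal degrees,
the reason for introducing the fractional model, can be turned to the
designer's advantage.

The main contribution of this paper is to show that they can, and that the
limit for large minimum degree is exactly $4/9$. Theorem~\ref{T:nec} defeats
ARC-P above $4/9$ in every undirected network of sufficiently large minimum
degree, with no assumption on its size or maximum degree.
Theorem~\ref{T:suf} constructs networks that succeed for every $f<4/9$. The
construction exploits the fact that the fractional assumption at nodes of
small degree restricts how many nodes of large degree can be compromised.

\section{SYSTEM MODEL AND PROBLEM FORMULATION}

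The network is a finite, simple, undirected and time-invariant graph
$G=(V,E)$ without isolated nodes. Node $i$ has neighbor set $N_i$ and degree
$d_i$. For $U\subseteq V$, we write
\[
d_U(i)=|N_i\cap U|,\qquad \vol(U)=\sum_{i\in U}d_i=\sum_{i\in V}d_U(i),
\]
and we let $e(U)$ be the number of edges with both ends in $U$. The
adversary model, the objective and the protocol are those of \cite{LZSK}.

\subsection{Adversary Model}

Fix $f\in(0,1/2)$ and put $F_i=\lfloor fd_i\rfloor$.

\begin{definition}[Admissible Set]
A set $A\subseteq V$ is $f$-fraction local, or \textbf{admissible}, if
$d_A(i)\le fd_i$ for every $i\notin A$.
\end{definition}

The adversaries form an admissible set $A\ne V$, and all other nodes are
\emph{normal}. A normal node $j$ has a state $x_j(t)\in\mathbb R$ and
conveys $x_{(j,i)}=x_j$ to every neighbor $i$. Adversaries are omniscient
and Byzantine: a node $j\in A$ may convey a different continuous function
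$x_{(j,i)}(t)$ to each neighbor.

\subsection{Resilient Asymptotic Consensus}

The normal nodes achieve \emph{continuous-time resilient asymptotic
consensus} (CTRAC) if their states remain in the interval spanned by their
initial states and converge to a common limit.

\section{RESILIENT CONSENSUS ALGORITHM}

In ARC-P with parameter $f$, a normal node $i$ considers the received values
strictly above $x_i(t)$ and discards the $F_i$ largest, or all of them if
there are fewer. It treats the values strictly below $x_i(t)$ symmetrically.
If $K_i(t)$ is the set of neighbors whose values are kept, then
\begin{equation}\label{E:arcp}
\dot x_i(t)=\sum_{j\in K_i(t)}w_{(j,i)}(t)\bigl(x_{(j,i)}(t)-x_i(t)\bigr).
\end{equation}
The weights are piecewise continuous and lie in some interval
$[\alpha,\beta]$ with $\alpha>0$. Solutions are taken in the sense of
Carath\'eodory. With unit weights the right side is Lipschitz in the values,
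so solutions exist for all time.

\begin{definition}[Resilient Network]
The graph $G$ is \textbf{$f$-resilient} if every solution of \eqref{E:arcp}
on $[0,\infty)$ achieves CTRAC, for all admissible sets of adversaries,
adversary trajectories, weights and initial states.
\end{definition}

A normal node of degree less than $1/f$ can have no adversary as a neighbor,
so graphs such as cycles are $f$-resilient for a vacuous reason. We
therefore study
\[
f^*(\delta)=\sup\left\{f:\begin{array}{l}\text{some $f$-resilient graph has}\\
\text{minimum degree at least }\delta\end{array}\right\}
\]
as $\delta\to\infty$.

\section{STUBBORN SETS}

Our first step is to remove the dynamics from the problem.

\begin{definition}[Stubborn Set]
Given $A\subseteq V$, a nonempty set $S\subseteq V\setminus A$ is
\textbf{$A$-stubborn} if every $i\in S$ has at most $fd_i$ neighbors outside
$S\cup A$.
\end{definition}

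The following criterion is a continuous-time, fractional form of the
conditions in \cite{VTL,JSAC}. We claim no novelty for it and include a
proof for completeness.

\begin{lemma}\label{L:criterion}
The graph $G$ is $f$-resilient if and only if there is no admissible set $A$
with two disjoint $A$-stubborn sets.
\end{lemma}

\begin{proof}
Let $\overline x(t)$ and $\underline x(t)$ be the largest and smallest
normal states. A normal node $i$ receives at most $F_i$ values outside
$[\underline x(t),\overline x(t)]$ and discards all of them. Hence
$\overline x$ is nonincreasing and $\underline x$ is nondecreasing, as in
\cite[Lemma~1]{LZSK}.

Suppose that $A$ is admissible and $S_1,S_2$ are disjoint and $A$-stubborn.
Use unit weights. Start $S_1$ at $1$ and all other normal nodes at $0$, and
let the adversaries convey to each normal node its own initial value. A node
$i$ attaining the minimum state in $S_1$ receives at most $F_i$ smaller
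values and discards them. This minimum is therefore nondecreasing. Likewise,
the maximum state in $S_2$ is nonincreasing, so CTRAC fails.

Conversely, suppose that CTRAC fails for some solution. Then
$\overline x(t)\to M$ and $\underline x(t)\to M'<M$. The normal trajectories
are bounded and Lipschitz. Thus, along some sequence $t_k\to\infty$, the
shifts $x(t_k+\cdot)$ converge locally uniformly to a function $y$ with
$\max_i y_i\equiv M$ and $\min_i y_i\equiv M'$. Put $b=\beta|V|$. For
$t\ge s$ we have $\dot x_i(t)\le b(\overline x(s)-x_i(t))$. Integrating and
passing to the limit gives
\[
M-y_i(t)\ge \exp(-b(t-s))\,(M-y_i(s)).
\]
The nonempty set $\{i:y_i(t)=M\}$ can therefore only shrink, and it is
eventually equal to a fixed set $S_1$.

Suppose that $i\in S_1$ has more than $F_i$ normal neighbors outside $S_1$.
On a late closed interval of length one, these neighbors satisfy
$y_j\le M-2\rho$ for some $\rho>0$. On the shifted interval, for large $k$,
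their states are at most $x_i-\rho$, and at least one of them is kept at
each time. Hence
$\dot x_i\le-\alpha\rho+b(\overline x-x_i)=-\alpha\rho+o(1)$ there. This
contradicts $y_i\equiv M$, so $S_1$ is $A$-stubborn. The same argument at
$M'$ gives an $A$-stubborn set disjoint from $S_1$.
\end{proof}

We have two ways of finding stubborn sets. The first is an edge count of the
kind used for threshold contagion \cite{Morris}. Define $D_A(U)$ to be the
number of edges of $G-A$ with at least one end in $U$, minus
$f\vol(U\setminus A)$.

\begin{lemma}\label{L:peel}
If $D_A(U)<0$, then $U$ contains an $A$-stubborn set. Moving a node $j$ into
or out of $A$ changes $D_A(U)$ by at most $d_j$, and by at most $d_U(j)$ if
$j\notin U$.
\end{lemma}

\begin{proof}
Suppose that $U$ contains no $A$-stubborn set. We can then delete the nodes
of $U\setminus A$ one at a time, so that each node $i$, when deleted, has
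more than $fd_i$ neighbors in $G-A$ outside the remaining set. No edge is
counted twice in this way, so $D_A(U)\ge0$.

Adding $j\in U$ to $A$ removes between $0$ and $d_j$ of the counted edges
and lowers the subtracted term by $fd_j$. Adding $j\notin U$ removes at most
$d_U(j)$ of the edges and has no other effect.
\end{proof}

The second is the following published result.

\begin{lemma}[Stiebitz \cite{Stiebitz}]\label{L:stiebitz}
Let $a_1,a_2$ be nonnegative integer functions on the nodes of a nonempty
graph in which each node $i$ has degree at least $a_1(i)+a_2(i)+1$. Then the
nodes can be partitioned into nonempty sets $S_1,S_2$ such that
$d_{S_k}(i)\ge a_k(i)$ for all $i\in S_k$ and $k=1,2$.
\end{lemma}

A graph is $p$-fraction robust \cite{LZSK} if, of any two disjoint nonempty
sets, one contains a node $i$ with at least $pd_i$ neighbors outside that
set. Taking $a_1(i)=a_2(i)=\lfloor(d_i-1)/2\rfloor$ shows that
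$p\le1/2+1/\delta$ for an undirected graph of minimum degree $\delta$. The
condition $p>2f$ therefore requires $f<1/4+1/(2\delta)$.

\begin{remark}\label{R:regular}
Let $f=1/3+\gamma$ with $\gamma>0$, and let the degrees lie between $\delta$
and $\Delta$. Assign each node independently and uniformly to $A$, $S_1$ or
$S_2$. By Hoeffding's inequality, the probability that some class contains
more than $fd_i$ neighbors of $i$ is at most $3\exp(-2\gamma^2\delta)$. This
event is independent of all but fewer than $\Delta^2$ of the other such
events. If $\Delta\le\exp(\gamma^2\delta)/3$, the Lov\'asz local lemma
\cite{AS} gives an assignment that avoids them all. Each class is nonempty
because $2f<1$, so $G$ is not $f$-resilient. To exceed $1/3$ by a constant,
the maximum degree must thus be at least exponential in the minimum degree.
\end{remark}

\section{RESILIENT CONSENSUS ANALYSIS}

We first show that $f\le4/9+o(1)$ is necessary for an $f$-resilient graph of
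large minimum degree to exist. We then show that $f<4/9$ is sufficient.

\subsection{Necessary Condition}

\begin{theorem}\label{T:nec}
Let $r$ be a positive integer, let $\eps=1/(3r)$, and suppose that
$4/9+7\eps\le f<1/2$. No undirected graph of minimum degree
$\delta\ge\eps^{-3r-13}$ is $f$-resilient.
\end{theorem}

These hypotheses are in force throughout this subsection. In particular,
$\eps<1/126$. Put $\Lambda=\eps^{-3r-6}$, so that
$\delta\ge\Lambda\eps^{-7}$.

The idea is to compromise a random third of the nodes and then repair this
set so that it becomes admissible. If the repair is small, two disjoint
stubborn sets remain. Otherwise, the repair reveals two much smaller sets
with many internal edges, and we aim a new attack at those. The scale falls
at every attempt, so some attempt must succeed.

A \emph{profile} is a function $\mu\colon V\to[0,1/3]$, and its support is
$Z=\{j:\mu_j>0\}$. A \emph{$\mu$-random set} $R$ contains each node $j$
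independently with probability $\mu_j$. Define
\[
L_\mu(U)=e(U)+\sum_{j\notin U}\mu_j\,d_U(j).
\]
Also put $h_j=\lceil\eps d_j\rceil$ and $\psi_j(I)=\min\{d_I(j),h_j\}$.

Because the repair depends on $R$, we need an estimate that holds for all
sets at once. Its proof is the standard symmetrization and contraction
argument \cite{LT,MZ}.

\begin{lemma}\label{L:uniform}
With probability at least $3/4$, a $\mu$-random set $R$ satisfies
\begin{equation}\label{E:uniform}
\sum_{j\in R}\psi_j(I)\le\sum_{j\in V}\mu_j\psi_j(I)+\eps\vol(I)
+\frac{\vol(Z)}{\eps\delta}
\end{equation}
for every $I\subseteq V$.
\end{lemma}

\begin{proof}
Let $R_j$ be the indicator of $j\in R$, and let
\[
T=\max_I\Bigl[\sum_j(R_j-\mu_j)\psi_j(I)-\eps\vol(I)\Bigr].
\]
Taking $I=\emptyset$ shows that $T\ge0$. Let $R'$ be an independent copy of
$R$ and put $\xi_j=R_j-R'_j$. The $\xi_j$ are independent and symmetric,
take values in $\{-1,0,1\}$, and vanish outside $Z$. By Jensen's inequality,
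replacing every $R_j-\mu_j$ by $\xi_j$ does not decrease the expected
maximum.

Next we replace $\psi_j(I)$ by $d_I(j)$, one $j$ at a time. Condition on the
other variables and on $\xi_j\ne0$, and let $g(I)$ be the sum of the
remaining terms. Twice the conditional expected maximum is
\begin{align*}
&\max_{I,J}\,[g(I)+g(J)+\psi_j(I)-\psi_j(J)]\\
&\quad\le\max_{I,J}\,[g(I)+g(J)+|d_I(j)-d_J(j)|].
\end{align*}
By symmetry in $I$ and $J$, the absolute value may be dropped. The result is
twice the conditional expected maximum after the replacement, so the
replacement does not decrease the expectation.

Put $Y_i=\sum_{j\in N_i}\xi_j$, so that $\E Y_i^2\le d_Z(i)$. Using
$\max\{y-z,0\}\le y^2/(4z)$ for $z>0$, we obtain
\[
\E T\le\E\max_I\sum_{i\in I}(Y_i-\eps d_i)
\le\sum_i\frac{d_Z(i)}{4\eps d_i}\le\frac{\vol(Z)}{4\eps\delta}.
\]
Markov's inequality completes the proof.
\end{proof}

The repair compromises every node that has too many adversaries as
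neighbors. To limit the resulting cascade, it also releases nodes of $R$
once the cascade comes close to them.

\begin{lemma}\label{L:repair}
Let $v>0$, let $\mu$ be a profile with $\vol(Z)\le\Lambda v$, and let $R$
satisfy \eqref{E:uniform} for all $I$. Then one of the following holds.
\begin{itemize}
\item[(a)] Some admissible set $A$ has $\vol(A\triangle R)\le2v/\eps$.
\item[(b)] There are disjoint sets $U_1,U_2$ of total volume at most $2v$,
whose nodes have degree at most $\eps^5v$, such that for $k=1,2$,
\[
\vol(U_k)\ge\eps v,\qquad L_\mu(U_k)\ge(\tfrac49+\eps)\vol(U_k).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The last term of \eqref{E:uniform} is at most $\eps^6v$. Define
\[
A(I)=I\cup\{j\in R:d_I(j)<h_j\}.
\]
Start with $I=\emptyset$. As long as $\vol(I)<v$ and some $i\notin I$ has
$d_{A(I)}(i)>fd_i$, add one such node to $I$.

If the process stops with $\vol(I)<v$, then $A(I)$ is admissible. Each node
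of $A(I)\triangle R$ lies in $I$ or satisfies $d_j\le d_I(j)/\eps$. The
volume of this set is thus at most $(1+1/\eps)v$, and (a) holds.

Suppose instead that the volume reaches $v$. When $i$ is about to be added,
$d_I(i)\le|I|\le v/\delta\le\eps^6v$. Applying \eqref{E:uniform} to $\{i\}$
gives $d_R(i)\le(1/3+\eps)d_i+\eps^6v$. Since $fd_i<d_I(i)+d_R(i)$, it
follows that
\begin{equation}\label{E:jump}
d_i\le18\eps^6v\le\eps^5v .
\end{equation}

Now sum the inequalities $fd_i<d_{A(I)}(i)$ over all steps up to any given
stage, and let $I$ denote the set at that stage. Neighbors that were already
in the growing set contribute $e(I)$ in total. Apart from this, a node
$j\in R$ is counted only when one of its first $h_j$ neighbors is added.
Hence
\[
f\vol(I)\le e(I)+\sum_{j\in R}\psi_j(I).
\]
Apply \eqref{E:uniform}, using $\psi_j(I)\le d_I(j)$ for $j\notin I$ and
$\mu_j\psi_j(I)\le h_j/3\le\eps d_j$ for $j\in I$. This gives
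\begin{equation}\label{E:load}
L_\mu(I)\ge(f-2\eps)\vol(I)-\eps^6v .
\end{equation}

Let $I_1$ and $I_2$ be the first sets in the process with volume at least
$\eps v$ and at least $v$, respectively. By \eqref{E:jump},
$\vol(I_1)\le2\eps v$ and $\vol(I_2)\le2v$. Put $U_1=I_1$ and
$U_2=I_2\setminus I_1$, so that $\vol(U_2)\ge3v/4$. By \eqref{E:load},
$L_\mu(U_1)\ge(f-3\eps)\vol(U_1)$.

Every edge contributes a number in $[0,1]$ to $L_\mu$, and edges that do not
touch $I_1$ contribute equally to $L_\mu(I_2)$ and $L_\mu(U_2)$. Thus
$L_\mu(U_2)\ge L_\mu(I_2)-2\eps v$, and so
\[
L_\mu(U_2)\ge(f-2\eps)\vol(U_2)-3\eps v\ge(f-6\eps)\vol(U_2).
\]
Since $f-6\eps\ge4/9+\eps$, (b) holds.
\end{proof}

The next lemma shows that the sets found in case (b) are good targets. Its
proof accounts for the constant $4/9$.

\begin{lemma}\label{L:local}
Let $U$ be a nonempty set whose nodes have degree at most $\eps^4\vol(U)$.
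Let $\mu$ be a profile with $\mu=1/3$ on $U$ and
$L_\mu(U)\ge\frac49\vol(U)$. With probability at least $1-2\eps^2$, a
$\mu$-random set $R$ satisfies $D_R(U)\le-3\eps\vol(U)$.
\end{lemma}

\begin{proof}
Write $u=\vol(U)$, $e=e(U)$ and $b=\sum_{j\notin U}\mu_jd_U(j)$. Exactly
$u-2e$ edges leave $U$, so $b\le(u-2e)/3$. Consequently
\[
\tfrac43e+b=2(e+b)-(\tfrac23e+b)\ge\tfrac89u-\tfrac13u=\tfrac59u.
\]
It follows that
\begin{align*}
\E D_R(U)&=\tfrac49e+\tfrac23(u-2e-b)-\tfrac23fu\\
&=\tfrac23\bigl[(1-f)u-\tfrac43e-b\bigr]\\
&\le\tfrac23(\tfrac49-f)u\le-4\eps u .
\end{align*}
Put $c_j=d_j$ for $j\in U$ and $c_j=d_U(j)\le u/\delta$ otherwise. Then
$c_j\le\eps^4u$ and $\sum_jc_j\le2u$. By Lemma~\ref{L:peel} and the
Efron--Stein inequality, the variance of $D_R(U)$ is at most
$\sum_jc_j^2\le2\eps^4u^2$. Chebyshev's inequality gives the claim.
\end{proof}

The first attack is aimed at the whole graph and needs a different
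criterion.

\begin{lemma}\label{L:global}
Let $A\subseteq V$ and $B=\{i:|d_A(i)-d_i/3|>2\eps d_i\}$. If
$\vol(B)\le\eps^3\vol(V)$, then there are two disjoint $A$-stubborn sets.
\end{lemma}

\begin{proof}
Put $N=V\setminus A$ and $u=\vol(V)$. For $i\notin B$, the number $d_N(i)$
is within $2\eps d_i$ of $2d_i/3$. In particular,
$\vol(N)=\sum_id_N(i)\ge u/2$. Start with $C=B\cap N$. While some
$i\in N\setminus C$ has $d_C(i)>2d_i/9$, add one such node to $C$.

Suppose that this ends with $C\ne N$. Each $i\in N\setminus C$ has
$d_N(i)>F_i$ and
\[
d_N(i)+d_C(i)\le(\tfrac89+2\eps)d_i\le2F_i-1.
\]
Its degree in the subgraph induced by $N\setminus C$ is therefore at least
$2(d_N(i)-F_i)+1$. Apply Lemma~\ref{L:stiebitz} to this subgraph with
$a_1(i)=a_2(i)=d_N(i)-F_i$. Both parts are $A$-stubborn.

Suppose instead that the process reaches $C=N$. Every added node has degree
less than $\frac92|V|\le5u/\delta\le\eps^2u$. We can thus split the sequence
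of added nodes into an initial segment $U_1$ with volume in
$[\eps^2u,2\eps^2u]$ and a remainder $U_2$ with volume at least $u/3$. For
$k=1,2$, the set $C$ has volume at most $\eps\vol(U_k)$ just before the
first node of $U_k$ is added. Summing the condition for addition over $U_k$
gives $e(U_k)\ge(2/9-\eps)\vol(U_k)$. Since $U_k\subseteq N\setminus B$,
\begin{align*}
D_A(U_k)&=\sum_{i\in U_k}d_N(i)-e(U_k)-f\vol(U_k)\\
&\le(\tfrac49+3\eps-f)\vol(U_k)<0 .
\end{align*}
Lemma~\ref{L:peel} gives an $A$-stubborn set in each $U_k$.
\end{proof}

We can now prove Theorem~\ref{T:nec}.

\begin{proof}
Suppose that $G$ is $f$-resilient. We work in rounds $t=0,1,\dots$, with
scales $v_t=\eps^{3t+6}\vol(V)$ and profiles $\mu^t$, starting from
$\mu^0\equiv1/3$. We show by induction that in each round there are sets
$U_1^t,U_2^t$ as in Lemma~\ref{L:repair}(b) for $\mu^t$ and $v_t$. Given
these sets, define
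\[
\mu_j^{t+1}=\begin{cases}1/3,&j\in U_1^t\cup U_2^t,\\
\max\{\mu^t_j-\eps,0\},&\text{otherwise.}\end{cases}
\]

We first check that the support $Z_t$ of $\mu^t$ satisfies
$\vol(Z_t)\le\Lambda v_t$. For $t<r$, this holds because
$\vol(V)\le\Lambda v_t$. For $t\ge r$, the identity $r\eps=1/3$ shows that
$Z_t$ is covered by the sets found in the previous $r$ rounds. Hence
$\vol(Z_t)\le4v_{t-r}\le\Lambda v_t$.

\emph{Round $0$.} Let $R$ be $\mu^0$-random. By Chebyshev's inequality,
$|d_R(i)-d_i/3|>\eps d_i$ has probability at most $1/(4\eps^2\delta)$. With
probability at least $3/4$, the nodes for which this happens have volume at
most $\vol(V)/(\eps^2\delta)\le\eps^4\vol(V)$. Fix $R$ satisfying both this
bound and \eqref{E:uniform}.

Suppose that Lemma~\ref{L:repair}(a) holds for a set $A$. The nodes with
$d_{A\triangle R}(i)>\eps d_i$ have volume at most
$2v_0/\eps^2=2\eps^4\vol(V)$. Since $3\eps^4\le\eps^3$,
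Lemma~\ref{L:global} applies to $A$ and contradicts
Lemma~\ref{L:criterion}. So (b) holds.

\emph{Round $t+1$.} We have $\mu^{t+1}\ge\mu^t-\eps$ everywhere, and
therefore $L_{\mu^{t+1}}(U_k^t)\ge\frac49\vol(U_k^t)$ for $k=1,2$. The
degrees in $U_k^t$ are at most $\eps^5v_t\le\eps^4\vol(U_k^t)$. By
Lemmas~\ref{L:uniform} and~\ref{L:local}, and since $1/4+4\eps^2<1$, some
set $R$ satisfies \eqref{E:uniform} for $\mu^{t+1}$ together with
\[
D_R(U_k^t)\le-3\eps\vol(U_k^t)\le-3\eps^2v_t,\qquad k=1,2.
\]
Suppose that Lemma~\ref{L:repair}(a) holds at scale $v_{t+1}$ for a set $A$.
Then $\vol(A\triangle R)\le2\eps^2v_t$. By Lemma~\ref{L:peel},
$D_A(U_k^t)<0$ for both $k$, and each $U_k^t$ contains an $A$-stubborn set.
This again contradicts Lemma~\ref{L:criterion}, so (b) holds.

Thus every round produces a node of degree at most $\eps^5v_t$. This is
impossible, because $v_t\to0$.
\end{proof}

\subsection{Sufficient Condition}

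\begin{theorem}\label{T:suf}
For every $f\in(0,4/9)$ and every integer $\delta$, there is an
$f$-resilient undirected graph of minimum degree at least $\delta$.
\end{theorem}

Fix $f<4/9$, and assume without loss of generality that $\delta\ge9$. We use
two consequences of the definitions, valid whenever $A$ is admissible and
$S$ is $A$-stubborn:
\begin{align}
d_A(i)>fd_i\ &\Longrightarrow\ i\in A,\label{E:ruleA}\\
i\in S\ &\Longrightarrow\ d_S(i)\ge(1-2f)d_i>d_i/9.\label{E:ruleS}
\end{align}

The network is assembled from \emph{gadgets}. A gadget is a graph with a
distinguished independent set of \emph{terminals}, and its other nodes are
\emph{internal}. It is attached to a graph by identifying the terminals with
distinct nodes of that graph. Internal nodes never receive further edges.

\begin{definition}[Relay]
Let $\pi\in(0,1)$. A \textbf{$\pi$-relay} of type $(m,n,c)$ is a gadget with
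a set $X$ of $m$ terminals and a set $W$ of $n$ internal nodes, called its
\textbf{front}. Every terminal is adjacent to all of $W$ and to at most $c$
other internal nodes, and all internal nodes have degree at least $\delta$.
In every graph in which the gadget is attached, every admissible set $A$ and
every $A$-stubborn set $S$ must satisfy:
\begin{itemize}
\item[(P1)] if $|A\cap X|\ge\pi m$, then $W\subseteq A$;
\item[(P2)] if $S\cap X=\emptyset$, then $S$ contains no internal node.
\end{itemize}
We call $\pi$ \textbf{attainable} if, for every sufficiently large $m$,
there is a number $c$ such that $\pi$-relays of type $(m,n,c)$ exist for all
$n\ge1$.
\end{definition}

Every $\pi>f$ is attainable: join $X$ completely to $W$ and add nothing
else. We call this the \emph{basic} relay. If $\pi$ is attainable, so is
every larger value. Our aim is to lower the threshold in (P1) while keeping
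(P2).

We begin with a gadget that responds to just $\delta$ adversaries but has a
single output edge. It uses the familiar device of giving each small subset
its own node, as in Tutte's graphs of large chromatic number
\cite{Descartes}.

\begin{lemma}\label{L:detector}
If $|X|\ge\delta$, there is a gadget with terminals $X\cup\{o\}$, called a
\emph{detector}, with the following properties. Its internal nodes have
degree at least $\delta$, and $o$ is adjacent to exactly one of them, the
\emph{root}. Any admissible set $A$ with $|A\cap X|\ge\delta$ contains the
root. For admissible $A$, any $A$-stubborn set disjoint from $X$ contains no
internal node.
\end{lemma}

\begin{proof}
We associate a rooted tree with each nonempty family of $\delta$-subsets of
$X$. For a single subset, the tree is one node, joined to the members of
that subset. For a larger family, split it into two nonempty subfamilies,
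take $\delta$ copies of the tree of each, and join their $2\delta$ roots to
a new root. The detector is the tree of the family of all $\delta$-subsets,
with its root joined to $o$.

Each tree node has degree $\delta+1$ or $2\delta+1$, and
$\delta>f(2\delta+1)$. By induction and \eqref{E:ruleA}, the root of a
subtree lies in $A$ whenever some member of its family is contained in $A$.
This proves the claim about $A$.

If a stubborn set $S$ avoids $X$ and meets the tree, choose a tree node of
$S$ farthest from the root. It has degree at least $10$ and at most one
neighbor in $S$, contrary to \eqref{E:ruleS}.
\end{proof}

To improve a relay, we arrange a new front along a line and attach old
relays to overlapping intervals of it. Detectors start a cascade at one end.
The old relays then carry the cascade along the line, helped by the
adversaries in $X$.

\begin{lemma}\label{L:step}
Suppose that $\pi$ is attainable, and that $\lambda>0$ and $a\in(0,1)$
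satisfy
\begin{equation}\label{E:step}
f(1+\lambda)-\lambda(1-\pi)<a<1-f(1+\lambda).
\end{equation}
Then $a$ is attainable.
\end{lemma}

\begin{proof}
Fix an integer $q\ge\delta$ so large that $(1-\pi)q>1$,
\[
a+\lambda(1-\pi-1/q)>f(1+\lambda),
\]
and, for some integer $c$, there are $\pi$-relays of type $(q,s,c)$ for all
$s$. Given $m$, put $s=\lfloor\lambda m/q\rfloor$ and
$\bar d=(1+\lambda)m+qc$. For all sufficiently large $m$, we have $s\ge1$,
$am\ge\delta$, and
\begin{equation}\label{E:two}
am+((1-\pi)q-1)s>f\bar d,\qquad(1-a)m>f\bar d.
\end{equation}

Let $X$ be a set of $m$ terminals and let $n\ge1$. Create nodes $u_t$ for
$2-q\le t\le n+q-1$. The front is $W=\{u_1,\dots,u_n\}$, and it is joined
completely to $X$. The other $2q-2$ nodes $u_t$ are called \emph{seeds}. A
\emph{window} is a set of $q$ consecutive nodes $u_t$. To each window,
attach its own $\pi$-relay of type $(q,s,c)$. For each seed, attach
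$9q(s+c)$ detectors to $X$, with that seed as the terminal $o$.

The number of detector nodes does not depend on $n$. So each terminal has at
most $c'$ neighbors outside the front, where $c'$ is independent of $n$. All
internal degrees are at least $\delta$. Each node of $W$ lies in $q$ windows
and has degree at most $m+q(s+c)\le\bar d$. At least nine tenths of the
neighbors of each seed are detector roots.

For (P1), suppose that $|A\cap X|\ge am$. All detector roots lie in $A$, and
hence so do all seeds. Let $1\le t\le n$, and suppose that all nodes before
$u_t$ lie in $A$. The $q$ windows containing $u_t$ contain $0,1,\dots,q-1$
of these earlier nodes, respectively. At least $(1-\pi)q-1$ of them
therefore contain at least $\pi q$ nodes of $A$, and the fronts of their
relays lie in $A$. The first inequality in \eqref{E:two} gives
$d_A(u_t)>f\bar d$, so $u_t\in A$. By induction, $W\subseteq A$.

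For (P2), let $S$ be $A$-stubborn and disjoint from $X$. Then $S$ avoids the
internal nodes of the detectors, so it avoids the seeds by \eqref{E:ruleS}.
If $|A\cap X|\ge am$, then $W\subseteq A$, and $S$ avoids $W$. Otherwise,
each node of $W$ has more than $(1-a)m>f\bar d$ neighbors in $X\setminus A$.
These lie outside $S\cup A$, so again $S$ avoids $W$. Thus $S$ avoids every
window, and (P2) for the $\pi$-relays excludes the remaining internal nodes.
\end{proof}

The hypothesis $f<4/9$ is exactly what keeps this improvement from stalling.

\begin{lemma}\label{L:all}
Every $\pi\in(0,1)$ is attainable.
\end{lemma}

\begin{proof}
Put $g=1-2f$ and $\kappa=f(4-9f)/4>0$. For every real $\pi$,
\begin{align*}
Q(\pi)&:=g(1-\pi-f)-(f-\pi)(\pi-g)\\
&\phantom{:}=\pi^2-(2-3f)\pi+1-2f\\
&\phantom{:}=\bigl(\pi-1+\tfrac32f\bigr)^2+\kappa\ \ge\ \kappa .
\end{align*}
Let $\pi<\min\{1/2,f+\kappa\}$ be attainable. Put
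\[
a_0=\max\{\pi-\kappa,0\},\qquad\lambda=\frac{f-a_0}{1-\pi-f}>0.
\]
The left side of \eqref{E:step} equals $a_0$, and the right side minus the
left side equals $g-\lambda(\pi-g)$. This is positive if $\pi\le g$. It is
also positive if $\pi>g$, since $f-a_0\le f-\pi+\kappa$ then gives
\[
(1-\pi-f)\bigl(g-\lambda(\pi-g)\bigr)\ge Q(\pi)-\kappa(\pi-g)>0 .
\]
By Lemma~\ref{L:step}, all values slightly above $a_0$ are attainable.

The infimum $\pi^*$ of the attainable values is at most $f$. Letting $\pi$
decrease to $\pi^*$ gives $\pi^*\le\max\{\pi^*-\kappa,0\}$. Hence $\pi^*=0$.
\end{proof}

We can now prove Theorem~\ref{T:suf}.

\begin{proof}
The values $\pi=1/100$, $\lambda=1$ and $a=1/10$ satisfy \eqref{E:step},
because $2f<9/10$. Let $G$ be the $a$-relay built from them in
Lemma~\ref{L:step}, regarded as a graph on its own. Choose $q=10\ell$ for a
large integer $\ell$. Next choose $m$ so large that, in addition to the
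requirements of that proof, $\frac9{10}(m-q)>f(2m+qc)=f\bar d$. Finally,
choose a multiple $n\ge\delta$ of $\ell$ with
\begin{equation}\label{E:n}
\tfrac9{10}n>2f(n+c').
\end{equation}
Then $G$ has minimum degree at least $\delta$.

Suppose that $A$ is admissible and $S_1,S_2$ are disjoint $A$-stubborn sets.
By (P2), each $S_k$ contains a terminal. That terminal is adjacent to all of
$W$, so at most $f(n+c')$ nodes of $W\setminus A$ lie outside $S_k$. Every
node lies outside $S_1$ or outside $S_2$. Hence \eqref{E:n} gives
$|W\setminus A|<9n/10$. Some interval $J$ of $\ell$ consecutive nodes of $W$
therefore contains at least $\ell/10=\pi q$ nodes of $A$.

Let $u_t\in W$ lie in $J$, or immediately before or after it. At least
$q-\ell=9q/10$ windows contain $J\cup\{u_t\}$, and the fronts of their
relays lie in $A$. Thus
\[
d_A(u_t)\ge\tfrac9{10}qs\ge\tfrac9{10}(m-q)>f\bar d,
\]
and $u_t\in A$. We may now shift $J$ by one position in either direction
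within $W$ and repeat the argument. It follows that $W\subseteq A$. Since
$n>f(n+c')$, \eqref{E:ruleA} gives $X\subseteq A$. This contradicts the fact
that $S_1$ contains a terminal. By Lemma~\ref{L:criterion}, $G$ is
$f$-resilient.
\end{proof}

\begin{remark}
These networks restrict the placement of adversaries, but they can still
contain many. Choose $\lfloor fs\rfloor$ nodes from the front of every basic
relay in $G$, where $s$ is the size of that front. The chosen set is
admissible, because each node is adjacent to all or none of any such front.
In Lemma~\ref{L:step}, for large $n$, the new front, seeds and detectors
make up at most a fraction $2/s$ of the internal nodes. The number of levels
depends only on $f$, and $s$ can be made arbitrarily large at each level. So,
for any $\eta>0$, the graph in Theorem~\ref{T:suf} can be chosen to have an
admissible set $A\ne V$ with $|A|\ge(f-\eta)|V|$.
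\end{remark}

Combining the two theorems answers our question.

\begin{corollary}
As $\delta\to\infty$,
\[
\frac49\le f^*(\delta)\le\frac49+O\!\left(\frac{\log\log\delta}{\log\delta}\right).
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{T:suf}. For the upper bound, apply
Theorem~\ref{T:nec} with the largest $r$ such that $(3r)^{3r+13}\le\delta$.
This $r$ has order $\log\delta/\log\log\delta$.
\end{proof}

\section{CONCLUSION}

In time-invariant undirected networks of large minimum degree, ARC-P with
parameter $f$ can be made resilient to $f$-fraction local Byzantine
adversaries for every $f<4/9$, and for no fixed $f$ between $4/9$ and $1/2$.
Unequal degrees thus raise the threshold above the value $1/3$ of complete
and regular graphs, but not as far as $1/2$. Our results do not decide the
single value $f=4/9$, and the impossibility theorem concerns ARC-P rather
than arbitrary protocols. The networks of Theorem~\ref{T:suf} are also very
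large. It remains open whether their size can be brought down to the
exponential order required by Remark~\ref{R:regular}.

\end{document}
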